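# Lower bounds for exact reductions of zero-sum stochastic linear-quadratic Stackelberg games with regime switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the coupled differential Riccati equations (CDREs) of a zero-sum stochastic linear-quadratic Stackelberg game can be simplified by finitely many exact operations. The game is homogeneous and uniformly convex-concave, its coefficients are time-invariant, and its Markov chain is irreducible with $D\ge2$ states. For a class of scalar games with quadratic CDREs, under a non-cancellation condition, we determine when the value can be obtained from one-player problems. These problems must have a scalar state and, in each regime, a control acting on the drift alone, but may have any number of regimes. Outside one degenerate case, such a reduction exists if and only if the same player is the more efficient one in every regime. For state dimension $n$ and almost all data, we prove that linear systems and algebraic differential systems with fewer than $Dn(n+1)/2$ unknowns cannot solve the leader's CDREs, even when the follower's solution is given. This bound is attained.

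**2020 Mathematics Subject Classification:** 91A15, 49N10, 12H05.

**Keywords:** Stackelberg differential games, Regime switching, Riccati equations, Algebraic independence

## 1 Introduction

Stochastic linear-quadratic (SLQ) problems are usually solved through Riccati equations. For the forward (FSLQ) problem with regime switching, Zhang et al. [2] showed that uniform convexity is equivalent to strongly regular solvability of a system of CDREs. Lim and Zhou [3] obtained the backward problem as a limit of forward ones, and Sun et al. [4] extended this to indefinite weights. Sun et al. [5] then solved the zero-sum Stackelberg game without switching by two successive control problems.

Wu et al. [1] added regime switching. Their equilibrium is built from two systems of CDREs, with solutions $P$ for the follower and $\Sigma$ for the leader. They observed that the limiting procedure now leads to a problem with *controlled jumps*, and they asked when the leader's system can instead be turned into that of an ordinary FSLQ problem. Their Theorem 5.2 does so for a scalar state under positivity conditions.

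Existence for the CDREs of the game was established in [6]. Our question is whether the reductions themselves can be improved. Recursive methods such as [7] replace an indefinite Riccati equation by an infinite sequence of definite ones. We allow any finite sequence of steps, each of which may use all earlier solutions as coefficients.

We formalize this as Nishioka [8] and Umemura [9] did for the first Painlevé equation. Irreducibility of generic differential equations was proved by Jaoui [10] and by DeVilbiss and Freitag [11]. Their genericity theorems do not cover Riccati systems, which form a special family. Indeed, with one regime and no noise, a Riccati equation of any size reduces to a linear system [12].

We obtain two lower bounds.

- **An obstruction of sign** (Theorem 3.1). Consider a scalar game satisfying (S1)–(S2) below, whose CDREs do not collapse to one equation. Suppose that each player is the more efficient one in some regime. Then no finite sequence of scalar FSLQ problems with a pure drift control in every regime produces the value. The number of their regimes is unrestricted, and linear systems of any size may be used as well. The sign condition is exact.
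- **An obstruction of size** (Theorem 4.1). For every irreducible generator with $D\ge2$, all dimensions and almost all constant data, the leader's CDREs require $Dn(n+1)/2$ simultaneous nonlinear unknowns. This holds with or without Brownian noise, and with $P$ given.

Section 2 defines the game and the permitted reductions. Sections 3 and 4 prove the two bounds. Section 5 gives two examples, the first of which satisfies assumptions (H1)–(H5) of [1] on every horizon.

## 2 Preliminaries and model formulation

Let $W$ be a one-dimensional Brownian motion. Let $\alpha$ be an independent Markov chain on $\{1,\dots,D\}$, $D\ge2$, with a constant irreducible generator $\Lambda=(\lambda_{ij})$. We call $(i,j)$ an *edge* if $i\ne j$ and $\lambda_{ij}>0$. The state $X\in\mathbb R^n$ and the criterion are

$$dX=(AX+B_1u_1+B_2u_2)\,ds+(CX+D_1u_1+D_2u_2)\,dW,\qquad X(0)=x,\quad\alpha(0)=i,$$

$$J(x,i;u_1,u_2)=\mathbb E\Big\{\int_0^T\big[\langle QX,X\rangle+\langle R_1u_1,u_1\rangle+\langle R_2u_2,u_2\rangle\big]ds+\langle MX(T),X(T)\rangle\Big\}.$$

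All coefficients depend only on the current regime, so (H1)–(H2) of [1] hold. The controls $u_k$ are progressively measurable, square integrable and $\mathbb R^{m_k}$-valued, with $m_k\ge1$. Player 2 leads, and the value is $V_T(x,i)=\sup_{u_2}\inf_{u_1}J$. As in [1], we assume that for some $\delta>0$ and all $i,u_1,u_2$:

**(H3)** $J(0,i;u_1,0)\ge\delta\,\mathbb E\int_0^T|u_1|^2ds$.

**(H4)** $J(0,i;0,u_2)\le-\delta\,\mathbb E\int_0^T|u_2|^2ds$.

A prime denotes differentiation in the remaining time $t=T-s$. Put $B=(B_1,B_2)$, $E=(D_1,D_2)$ and $R=\operatorname{diag}(R_1,R_2)$. With coefficients evaluated in regime $i$, the CDREs of the game are

$$\begin{aligned}\Pi_i'={}&\Pi_iA+A^\top\Pi_i+C^\top\Pi_iC+Q+\sum_j\lambda_{ij}\Pi_j\\&-(\Pi_iB+C^\top\Pi_iE)(R+E^\top\Pi_iE)^{-1}(B^\top\Pi_i+E^\top\Pi_iC),\qquad\Pi_i(0)=M(i).\end{aligned}\tag{2.1}$$

The follower's solution $P$ satisfies (2.1) with $(B_1,D_1,R_1)$ in place of $(B,E,R)$. The leader's solution $\Sigma$ satisfies equation (45) of [1]. For one regime, the following relation is due to [5].

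**Lemma 2.1.** *Under (H3)–(H4), the functions $P,\Sigma,\Pi$ are analytic near $t=0$. For small $t>0$, we have $\Sigma=\Pi-P$ and $V_t(x,i)=\langle\Pi_i(t)x,x\rangle$.*

*Proof.* By Theorem 3.1 and Lemma 4.1 of [1], the upper left block of $R+E^\top ME$ is positive definite and its Schur complement is negative definite. Hence all three systems are analytic at their initial values.

Assumptions (H3)–(H4) pass to a shorter horizon $t$: use controls that vanish before $T-t$ and off the event that the chain has not jumped by then. Theorem 4.4 of [1] now gives $V_t(x,i)=\langle(P_i+\Sigma_i)(t)x,x\rangle$.

Let $\Theta=-(R+E^\top\Pi E)^{-1}(B^\top\Pi+E^\top\Pi C)$ and $u=(u_1,u_2)$. By Itô's formula,

$$J=\langle\Pi_i(t)x,x\rangle+\mathbb E\int_0^t\langle(R+E^\top\Pi E)(u-\Theta X),u-\Theta X\rangle ds.$$

The outcome of $u=\Theta X$ is therefore stationary for $J$. By (H3)–(H4) it is a saddle point, so $V_t(x,i)=\langle\Pi_i(t)x,x\rangle$. ∎

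Our differential fields contain $\mathbb C$, on which the derivation vanishes. For a tuple $z$, we write $\operatorname{td}(z/K)$ for the transcendence degree of $K(z)$ over $K$.

**Definition 2.1.** Let $I$ be any open interval of small horizons. A *reduction over $K_0$* is a finite chain $K_0\subset\dots\subset K_q$ of differential fields of functions meromorphic near $I$. It *produces* the elements of $K_q$. Each step $K\subset K(y_1,\dots,y_m)$, with $m$ arbitrary, is of one of the following kinds.

1. *A step of order $r$:* $\operatorname{td}(y/K)\le r$.
2. *A linear step:* $y'=Gy$ with $G\in K^{m\times m}$.
3. *A control step:*
$$y_j'=-\beta_jy_j^2+\sum_l\mu_{jl}y_l+g_j(y_j).\tag{2.2}$$
Here $\beta_j,\mu_{jl}\in K$, and $g_j$ is a rational function over $K$ that is finite at infinity. On $I$ we require $\beta_j>0$, and $\mu_{jl}\ge0$ for $j\ne l$.
4. *A reversed control step:* the same, with $\mu_{jl}\le0$ for $j\ne l$.

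Steps of order one include algebraic equations, integration, exponentiation and any first-order algebraic differential equation. A system of $r$ first-order equations with algebraic right-hand sides is a step of order $r$.

**Remark 2.1.** Consider a strongly regular solution of the CDREs of a scalar FSLQ problem with $m$ regimes, whose coefficients and rates lie in $K$. Suppose that in each regime some control direction enters the drift but not the diffusion. Minimizing over the directions absent from the diffusion gives a quadratic with leading term $-\beta_jy_j^2$, where $\beta_j>0$. The remaining direction contributes a rational function of at most linear growth. So these CDREs are a control step.

This covers Problem (M-LQ) of [1, Section 5]. It also covers the scalar Problems (M-LQ)$_\lambda$ of [1, Lemma 4.1] when their coefficient $\widehat H$ does not vanish. Maximization problems are covered by the substitution $y\mapsto-y$. Reversed steps arise from $y(t)\mapsto-y(-t)$.

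**Lemma 2.2.** *Let $K\subset L$ be a linear step, and let $z$ solve a rational differential system over $\mathbb C$. There is a chain of differential fields $K^0\subset\dots\subset K^m$, finitely generated over $K$, in which each extension has transcendence degree at most one and*
$$\operatorname{td}(z/K^0)=\operatorname{td}(z/K),\qquad\operatorname{td}(z/K^m)=\operatorname{td}(z/L).$$

*Proof.* Adjoin to $L(z)$ a matrix $\Phi$ of indeterminates and set $\Phi'=G\Phi$. Then $c=\Phi^{-1}y$ satisfies $c'=0$. Take $K^j=K(\Phi,c_1,\dots,c_j)$, so that $K^m=L(\Phi)$. ∎

## 3 Reduction to one-player problems

In this section we assume the following.

**(S1)** We have $n=1$ and $C=0$. Each $R_k$ is invertible and $B_kR_k^{-1}D_k^\top=0$. For every $i$,
$$\gamma_i:=\big(B_1R_1^{-1}B_1^\top+B_2R_2^{-1}B_2^\top\big)(i)\ne0.$$

Example 6.1 of [1] is of this type. We call the follower more efficient in regime $i$ if $\gamma_i>0$, and the leader more efficient if $\gamma_i<0$. Equation (2.1) becomes

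$$\Pi_i'=-\gamma_i\Pi_i^2+2A(i)\Pi_i+Q(i)+\sum_j\lambda_{ij}\Pi_j.$$

The functions $z_i=-\gamma_i\Pi_i$ satisfy a system with constant coefficients:

$$z_i'=z_i^2+\sum_jb_{ij}z_j+c_i,\qquad b_{ij}=\lambda_{ij}\gamma_i/\gamma_j\quad(i\ne j).\tag{3.1}$$

For a set $S$ of regimes, write $b_i(S)=\sum_{j\in S}b_{ij}$.

**(S2)** For every $S$, the numbers $b_i(S)$ are nonzero and pairwise distinct as $i$ ranges over the regimes outside $S$ that have an edge into $S$.

Condition (S2) is automatic for $D=2$. For any fixed $\Lambda$, it fails only when $(\gamma_i)$ lies on one of finitely many hypersurfaces.

If all $z_i'$ coincide, the $z_i$ differ by constants and (3.1) collapses to one elementary Riccati equation. The next theorem settles the other cases.

**Theorem 3.1.** *Let (H3)–(H4) and (S1)–(S2) hold, and suppose that the functions $\gamma_i\Pi_i'$ are not all identical. Fix a regime $i_0$.*

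*(i) A reduction over $\mathbb C$ made of steps of order one, linear steps and control steps can produce $\Pi_{i_0}$ if and only if all $\gamma_i$ have the same sign.*

*(ii) If reversed control steps are also allowed, such a reduction exists if and only if $\gamma_i\gamma_j$ has the same sign for all edges $(i,j)$.*

We shall show that the couplings $b_{ij}$ are residues which any reduction must reproduce. The use of residues to rule out algebraic relations between solutions appears in Rosenlicht [13].

A derivation extends uniquely to the algebraic closure of a field, and this does not change transcendence degrees. In Sections 3.1 and 3.2 we therefore take $K$ algebraically closed.

### 3.1 Expansions at a pole

Let $F\supset K(z)$ be a finitely generated differential extension of $K$, of transcendence degree $k\ge1$. Consider a discrete valuation $v$ of $F$, trivial on $K$, for which there are $w_1,\dots,w_{k-1}\in F$ with algebraically independent residues over $K$.

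Take $u\ne0$ with $v(u)>0$, and rescale so that $v(u)=1$. By the Newton–Puiseux theorem, each $h\in F$ has an expansion

$$h=\sum_qh^{(q)}u^q,\qquad h^{(q)}\in\overline{K(w)}.\tag{3.2}$$

The exponents have a common denominator, and the least one is $v(h)$. The chain rule gives

$$h'=\partial_Kh+\sum_lw_l'\,\partial_{w_l}h+u'\,\partial_uh.\tag{3.3}$$

Here $\partial_K$ extends the derivation of $K$ and annihilates $w$ and $u$. The partial derivations act termwise on (3.2).

The next lemma uses only irreducibility and the nonvanishing part of (S2).

**Lemma 3.1.** *Let $z$ be any solution of (3.1) in a differential extension of $K$.*

*(i) If $\operatorname{td}(z/K)=1$, then $z_1'=\dots=z_D'$.*

*(ii) If $\operatorname{td}(z/K)\ge2$ and $v(w_l')\ge0$ for all $l$, then $v(z_i)\ge0$ for all $i$.*

*Proof.* Suppose that $v(w_l')\ge0$ for all $l$ and that some $z_i$ has a pole. Renumber so that $z_1$ has a pole of largest order, and take $u=1/z_1$. Then $u'=-1+O(u)$. By (3.3), the derivative of $au^q$ is $-qau^{q-1}+O(u^q)$.

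If $z_i$ has leading term $au^{-r}$ with $0<r\le1$, then (3.1) forces $rau^{-r-1}=a^2u^{-2r}$. Thus $r=a=1$. Let $S$ be the set of indices with a pole. For $i\notin S$ we have $v(z_i')>-1$, and so $b_i(S)=0$. Irreducibility and (S2) show that $S$ contains every regime.

Put $d_i=z_i-z_1$, so that $v(d_i)>-1$, and let $b_i=\sum_jb_{ij}$. Then

$$u'=-1-b_1u-u^2\Big(c_1+\sum_jb_{1j}d_j\Big),$$

$$d_i'=\frac{2d_i+b_i-b_1}{u}+d_i^2+\sum_j(b_{ij}-b_{1j})d_j+c_i-c_1.$$

Compare coefficients of $u^{q-1}$. This expresses $-(q+2)d_i^{(q)}$ through coefficients of smaller index and their derivatives. Since $q>-1$, induction gives

$$d_i^{(q)}\in K\ \text{ for all }q,\qquad d_i^{(q)}=0\ \text{ for }q<0,\qquad d_i^{(0)}=(b_1-b_i)/2.$$

For (i), take $F=K(z)$, so that no $w_l$ is needed. The computation shows that $d_i$ has no pole on the complete curve with function field $F$. Hence $d_i\in K$. Some $z_j$ does have a pole, and there we read off $d_i=(b_1-b_i)/2$.

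For (ii), a pole would force the residue field of $v$ on $K(z)$ to be $K$. The residue field of $F$ would then have transcendence degree at most $k-\operatorname{td}(z/K)\le k-2$. This contradicts the choice of $w$. ∎

### 3.2 Residues at infinity

Replacing $y_j$ by $-\beta_jy_j$ turns (2.2) into

$$y_j'=y_j^2+\sum_l\tilde b_{jl}y_l+\tilde g_j(y_j),\qquad\tilde b_{jl}=\mu_{jl}\beta_j/\beta_l\quad(j\ne l),\tag{3.4}$$

with $\tilde g_j$ finite at infinity. In this subsection no sign is imposed on $\tilde b$. We assume that $k=\operatorname{td}(y/K)\ge1$ and that $z$ is algebraic over $K(y)$. Set $F=K(y,z)$.

Projective Noether normalization gives algebraically independent linear forms $\ell_1,\dots,\ell_k$ in $y$ with the following property. Each $y_j$ satisfies a monic equation over $K[\ell]$ whose $a$-th coefficient has degree at most $a$. A *valuation at infinity* is one of the finitely many extensions to $F$ of the valuation $-\deg$ of $K(\ell)$.

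Fix such a $v$. Then $v(y_j)\ge-1$ for all $j$. Since the $\ell$'s are linear in $y$, we may renumber so that $v(y_1)=\dots=v(y_k)=-1$ and the ratios $y_2/y_1,\dots,y_k/y_1$ have algebraically independent residues.

Put $p_j=1/y_j$ for $j\le k$, and use (3.2) with $u=p_1$ and these ratios. It gives $h=\sum_qh_q$, where $h_q$ is an algebraic function of $p$, homogeneous of degree $q$. Equation (3.4) gives $v(p_j'+1)\ge1$. The chain rule in the variables $p$ therefore yields

$$v(h'-\partial h)\ge v(h),\qquad\partial:=-\sum_{j\le k}\partial_{p_j}.\tag{3.5}$$

Let $\tau=-p_1$ and $\mathcal C=\overline{K(p_2-p_1,\dots,p_k-p_1)}$. Each $h_q$ is an algebraic function of $\tau$ over $\mathcal C$, and $\partial=d/d\tau$. By (3.5),

$$v(h)>q\quad\Longrightarrow\quad(h')_q=\partial h_{q+1},\ \text{ which has no residues in }\tau.\tag{3.6}$$

If the largest pole order among the $z_i$ is $r>0$, then (3.1) and (3.5) give $2r\le r+1$. Hence $v(z_i)\ge-1$ as well.

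List the $z_i$ and $y_j$ together as $\xi_a$, with coupling matrix $\hat b=\operatorname{diag}(b,\tilde b)$. Write $\bar\xi_a=(\xi_a)_{-1}$. A nonzero $\bar\xi_a$ satisfies $\partial\bar\xi_a=\bar\xi_a^2$, so it equals $1/(\pi-\tau)$ for some $\pi\in\mathcal C$. Let $[\pi]$ denote the set of indices $a$ with this leading part.

**Lemma 3.2.** *At each valuation at infinity:*

*(i) either all the $\bar z_i$ vanish or none does;*

*(ii) if $a,a'\in[\pi]$ and $\rho\ne\pi$, then $\sum_{e\in[\rho]}\hat b_{ae}=\sum_{e\in[\rho]}\hat b_{a'e}$.*

*Proof.* Suppose that $\bar z_i=0$, and put $h=z_i/(1-p_1z_i)$. Then $v(h)>-1$ and

$$h'=\frac{(1+p_1')z_i^2+\sum_jb_{ij}z_j+c_i}{(1-p_1z_i)^2},\qquad\text{so}\qquad(h')_{-1}=\sum_jb_{ij}\bar z_j.$$

By (3.6), $b_i(S)=0$ for each set $S=\{j:\bar z_j=1/(\pi-\tau)\}$. By (S2), no edge leads from $i$ to a regime $j$ with $\bar z_j\ne0$. Irreducibility gives (i).

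For (ii), put $h=1/\xi_{a'}-1/\xi_a$. Then $v(h)>1$, and (3.1) and (3.4) give

$$(h')_1=(\pi-\tau)^2\sum_e(\hat b_{ae}-\hat b_{a'e})\bar\xi_e.$$

Its residue at $\tau=\rho$ vanishes by (3.6). ∎

**Lemma 3.3.** *Let $h\in F$ be integral over $K[y]$, with $v(h)\ge-r$ at every valuation at infinity. If $r\le0$, then $h\in K$. If $r>0$, then at each such valuation $h_{-r}$ vanishes at $\tau=\infty$. Its poles lie among those of the $\bar y_j$ and have order at most $r$.*

*Proof.* The element $h$ is integral over $K[\ell]$. Its characteristic equation over $K(\ell)$ thus has the form

$$h^d+H_1(\ell)h^{d-1}+\dots+H_d(\ell)=0$$

with polynomials $H_a$. These are symmetric functions of the conjugates of $h$, so $\deg H_a\le ra$. For $r\le0$, this makes $h$ algebraic over $K$.

For $r>0$, take the part of degree $-rd$. It is a monic equation for $h_{-r}$ whose $a$-th coefficient is zero or a form of degree $ra$ in $\bar y$. Each $\bar y_j$ vanishes at infinity and has at most one pole, which is simple. The assertion follows. ∎

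**Proposition 3.1.** *Suppose in addition that $\operatorname{td}(z/K)\ge2$. Then every $b_{ij}$ with $i\ne j$ is a sum of off-diagonal entries of $\tilde b$.*

*Proof.* We first show that the $z_i$ are integral over $K[y]$. The integral closure of $K[y]$ in $F$ is the intersection of the valuation rings of its height-one primes. At such a prime, some $k-1$ of the $y_j$ have algebraically independent residues. Take these as the $w_l$. Their residues are transcendental over $K$, so (3.4) gives $v(w_l')\ge0$. Lemma 3.1(ii) shows that no $z_i$ has a pole there.

Since $\operatorname{td}(z/K)\ge2$, some difference $h=z_i-z_j$ lies outside $K$. Let $r$ be the maximum of $-v(h)$ over the valuations at infinity, and fix one that attains it. We have $r\le1$, and Lemma 3.3 gives $r>0$.

Suppose that $r<1$. Then $\bar z_i=\bar z_j$, and (3.1) gives $\partial h_{-r}=2\bar z_ih_{-r}$. So $h_{-r}$ is either a nonzero element of $\mathcal C$ or a nonzero multiple of $(\pi-\tau)^{-2}$. Both contradict Lemma 3.3. Hence $r=1$.

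At this valuation the leading parts of $z_1,\dots,z_D$ are not all equal. By Lemma 3.2(i), none is zero. Partition the regimes according to their leading parts. There are at least two classes, so each class $S$ contains a regime $a$ with an edge into another class $S'$. A second element $a'\in S$ would satisfy $b_{a'}(S')=b_a(S')\ne0$ by Lemma 3.2(ii), contrary to (S2). Thus every class is a singleton.

Now let $i\ne j$ be arbitrary. By Lemma 3.3, the pole of $\bar z_i$ is a pole of some $\bar y_a$, so $\bar z_i=\bar y_a$. Apply Lemma 3.2(ii) to $z_i$ and $y_a$, with $\rho$ the pole of $\bar z_j$. We obtain

$$b_{ij}=\sum_{l:\ \bar y_l=\bar z_j}\tilde b_{al}.$$

The index $l=a$ does not occur, because $\bar z_i\ne\bar z_j$. ∎

### 3.3 Proof of Theorem 3.1

The functions $-z_i$ solve (2.2) with $\beta_i=1$ and $\mu_{ij}=b_{ij}$. If $\gamma_i\gamma_j>0$ on all edges, this is a control step. If $\gamma_i\gamma_j<0$ on all edges, it is a reversed one. This proves sufficiency.

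Conversely, let a reduction with last field $K_q$ produce $z_{i_0}$. Then all of $z$ is algebraic over $K_q$. Otherwise, apply Section 3.2 with $y=z$: some $\bar z_i$ is nonzero while $\bar z_{i_0}=0$, contrary to Lemma 3.2(i).

Since $z$ is not constant, there is a step $K\subset L$ with $\operatorname{td}(z/K)>0=\operatorname{td}(z/L)$. By Lemma 3.1(i), $z$ has transcendence degree one over no differential field. Hence $\operatorname{td}(z/K)\ge2$, and the step is not of order one. By Lemma 2.2, it is not linear either.

Proposition 3.1 therefore applies to this step. For a control step it gives $b_{ij}\ge0$, so $\gamma_i\gamma_j>0$ on every edge. By irreducibility, all $\gamma_i$ then have the same sign. For a reversed step it gives $\gamma_i\gamma_j<0$ on every edge. ∎

**Remark 3.1.** The theorem makes no assertion about auxiliary problems with a vector state, or with a regime that has no pure drift control. It also does not concern approximation or infinite iteration.

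## 4 The number of unknowns in the leader's problem

We now drop (S1)–(S2). Fix $n,m_1,m_2$ and $\Lambda$, and put

$$N=Dn(n+1)/2,\qquad k_0=\mathbb Q(\lambda_{ij}:1\le i,j\le D).$$

We work either in the full family of games or in the subfamily $C=D_1=D_2=0$. The data are *generic* if their free entries, including those of $M$, are algebraically independent over $k_0$. Lebesgue almost all data are generic. Assumptions (H3)–(H4) hold on a nonempty open set, for instance when $R_1>0>R_2$ and $Q,M$ are small.

**Theorem 4.1.** *Let the data be generic in either family and satisfy (H3)–(H4). Let $K$ be the last field of a reduction over $\mathbb C(t,P)$ made of linear steps and steps of order $N-1$. Then the $N$ upper triangular entries of $\Sigma_1,\dots,\Sigma_D$ are algebraically independent over $K$. In particular, $t\mapsto V_t(x,i)$ is transcendental over $K$ for every $x\ne0$ and every $i$.*

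By Lemma 2.1, one step of order $N$, namely (2.1), produces $\Sigma$. So the bound is sharp.

We use the following observation several times.

**(SC)** Let finitely many power series have coefficients holomorphic in a parameter ranging over a connected open set. If they are algebraically independent for one parameter, they are so for almost every parameter. If the coefficients are rational over $k_0$, they are so for every generic parameter.

Indeed, the absence of a relation of a given degree is the nonvanishing of some minor formed from Taylor coefficients.

### 4.1 A criterion at an equilibrium

Let $f$ be a rational vector field on $\mathbb C^N$. Call a solution $z$ of $z'=f(z)$ *minimal* if $\operatorname{td}(z/\mathbb C)=N$ and $\operatorname{td}(z/K)\in\{0,N\}$ for every differential field $K$ finitely generated over $\mathbb C$, in any common extension.

Suppose that $f$ is regular at a zero $z^*$. Call its spectrum $\mu_1,\dots,\mu_N$ there *narrow* if all real parts lie in an interval $(-2c,-c)$ with $c>0$. This open condition excludes resonances. If the eigenvalues are also simple, Poincaré's linearization theorem [14, Section 5] gives a local biholomorphism $\Psi$ with

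$$\Psi(0)=z^*,\qquad\sum_j\mu_jw_j\,\partial_{w_j}\Psi=f(\Psi).\tag{4.1}$$

Its Taylor coefficients are determined recursively by its linear part. The nearby solutions are $\Psi(e^{t\mu}w)$, with products taken coordinatewise.

For $S\subset\{1,\dots,N\}$, let $\Psi_S$ be the restriction of $\Psi$ to the coordinate subspace $\mathbb C^S$. Call $S$ *algebraic* if any $|S|+1$ components of $\Psi_S$ are algebraically dependent. Call $z^*$ *good* if its spectrum is narrow and linearly independent over $\mathbb Q$, and no $S$ with $0<|S|<N$ is algebraic.

The next lemma is a version of Jaoui's criterion [10, Theorem D]. For an attracting zero it has a short direct proof.

**Lemma 4.1.** *If $z^*$ is good and $w$ is small with all $w_j\ne0$, then $z=\Psi(e^{t\mu}w)$ is minimal.*

*Proof.* Let $G$ be holomorphic near the closed unit polydisc. We claim that

$$G(e^{t\mu})=0\ \text{ for small }t\ge0\quad\Longrightarrow\quad G=0.\tag{4.2}$$

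By analyticity, the identity holds for all $t\ge0$. Its left side is an absolutely convergent sum of exponentials with distinct exponents, whose real parts tend to $-\infty$. If $G\ne0$, the terms of largest real part give a nonzero trigonometric sum that tends to zero. This is impossible, so (4.2) holds. In particular $\operatorname{td}(z/\mathbb C)=N$.

Suppose that $\operatorname{td}(z/K)=k$ with $0<k<N$. Choose smooth complex varieties $\mathcal B$ and $\mathcal Z\subset\mathcal B\times\mathbb C^N$ with function fields $K$ and $K(z)$. After shrinking them, $\mathcal Z\to\mathcal B$ is a submersion with $k$-dimensional fibres, and the derivations are regular vector fields. The local flow on $\mathcal Z$ maps fibres to fibres and projects to the flow of $f$.

Any $k+1$ components of $z$ satisfy a polynomial relation over $K$, of degree at most some $d$. Shrinking again, we may assume that these relations specialize to nonzero relations on every fibre.

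Since $\mathcal Z$ dominates $\mathbb C^N$, some fibre passes close to $z^*$. In the linearizing coordinates, a piece of it is a graph $\sigma\mapsto w(\sigma)$ over an open subset of some $\mathbb C^S$, with $|S|=k$.

Fix $k+1$ components of $\Psi$. Let $G_a(\omega,\sigma)$ be their monomials of degree at most $d$, evaluated at $\omega w(\sigma)$. For $\omega=e^{t\mu}$ with $t$ small, these are linearly dependent functions of $\sigma$. Equivalently, all determinants $\det[G_a(\omega,\sigma_b)]$ vanish. By (4.2), they vanish for every $\omega$ in the closed unit polydisc. Taking for $\omega$ the indicator of $S$ shows that $S$ is algebraic, a contradiction. ∎

### 4.2 Construction of a good equilibrium

For complex matrices $A_1,\dots,A_D$, define an operator on $D$-tuples of complex symmetric matrices by

$$(\mathcal L_A\Delta)_i=A_i^\top\Delta_i+\Delta_iA_i+\sum_j\lambda_{ij}\Delta_j.$$

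**Lemma 4.2.** *If $A$ is generic, then $\mathcal L_A$ has $N$ distinct eigenvalues. Every permutation of them is induced by an automorphism of $\mathbb C$ fixing $k_0(A)$.*

*Proof.* Monodromy permutations belong to the Galois group of the characteristic polynomial. It therefore suffices to show that loops in the space of matrices $A$ generate all permutations.

Replace $A_i$ by $A_i/\varepsilon-\lambda_{ii}I/2$ and multiply the operator by $\varepsilon$. Its diagonal blocks become $L_i\Delta=A_i^\top\Delta+\Delta A_i$, and its other blocks become $\varepsilon\lambda_{ij}\,\mathrm{Id}$. Take

$$A_i=U_i^{-1}\operatorname{diag}(a_{i1},\dots,a_{in})U_i$$

with $(a,U)$ generic. The eigenvalues of $L_i$ are $a_{ip}+a_{iq}$ for $p\le q$, with eigenvectors $U_i^\top(e_pe_q^\top+e_qe_p^\top)U_i$. All $N$ of them are distinct.

Fix eigenvalues $\mu$ of $L_i$ and $\nu$ of $L_j$, with $j\ne i$. Add $sI/2$ to $A_i$, which shifts $L_i$ by $s$. For $\varepsilon=0$ and $s=s_*:=\nu-\mu$, exactly these two eigenvalues collide.

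Take the Schur complement onto their two eigenvectors. For $(s,\zeta)$ in a small fixed neighbourhood of $(s_*,\nu)$ and small $\varepsilon$, the number $\zeta$ is an eigenvalue exactly when $g_{11}g_{22}=g_{12}g_{21}$, where

$$g_{11}=\mu+s-\zeta+O(\varepsilon),\qquad g_{22}=\nu-\zeta+O(\varepsilon),\qquad g_{12}=\varepsilon^d\big(\kappa(\zeta)+O(\varepsilon)\big).$$

Here $d$ is the length of a shortest path from $i$ to $j$. The Neumann series gives

$$\kappa(\zeta)=\sum\lambda_{ii_1}\cdots\lambda_{i_{d-1}j}\;\ell_\mu(\zeta-L_{i_1})^{-1}\cdots(\zeta-L_{i_{d-1}})^{-1}r_\nu.$$

The sum runs over shortest paths, and $\ell_\mu,r_\nu$ are left and right eigenvectors.

The number $\kappa(\nu)$ is a rational function of $(a,U)$ over $k_0$. When the intermediate $A_l$ vanish, it is a positive multiple of $\nu^{1-d}\ell_\mu r_\nu$. Moreover, $\ell_\mu r_\nu$ is a nonzero polynomial in the entries of $U_jU_i^{-1}$. Hence $\kappa(\nu)\ne0$ by genericity. The same argument applies to $g_{21}$. After shrinking the neighbourhood, $g_{12}g_{21}$ has no zero in it for small $\varepsilon\ne0$.

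On a small circle about $s_*$, one eigenvalue is $\zeta(s)=\mu+s+O(\varepsilon)$, and $g_{22}(s,\zeta(s))=s_*-s+O(\varepsilon)$. If $\zeta$ extended holomorphically to the disc, Rouché's theorem would give a zero of $g_{22}(s,\zeta(s))$ inside. This contradicts $g_{12}g_{21}\ne0$. So some loop in the disc exchanges the two eigenvalues near $\nu$. The other eigenvalues are holomorphic on the disc.

Join the circle to $s=0$ by a path that avoids the collisions at $\varepsilon=0$. For small $\varepsilon$, we obtain the transposition of the eigenvalues labelled $\mu$ and $\nu$ at a common base point. Since $D\ge2$, the transpositions between different regimes generate the symmetric group. ∎

In the next proof, the use of monodromy to pass from invariant subvarieties to invariant curves follows Coutinho and Pereira [15].

**Lemma 4.3.** *For some complex $A$, the origin is a good zero of*
$$f_A(\Delta)_i=(\mathcal L_A\Delta)_i-\Delta_ie_1e_1^\top\Delta_i.$$

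*Proof.* Start with $A_i^0=\operatorname{diag}(i,0,\dots,0)-cI$, and let $H=\operatorname{diag}(1,\dots,D)$. Sorted by matrix entries, $\mathcal L_{A^0}+2cI$ has one block $\Lambda+2H$. Its other blocks equal $\Lambda+H$ or $\Lambda$. For large $c$, the spectrum of $\mathcal L_{A^0}$ is narrow.

By the Perron–Frobenius theorem, the leading eigenvalue $\mu_1$ is simple and belongs to the first block. Its eigenvector $\eta\in\mathbb R^D$ is not constant, because $H$ is not scalar.

Let $\psi(w)$ be the series tangent to this eigenvector that solves $\mu_1w\,d\psi/dw=f_A(\psi)$. Its coefficients are holomorphic in $A$ near $A^0$. At $A^0$ it has the form $\psi_i=-z_ie_1e_1^\top$, with $z=\eta w+O(w^2)$. For the derivation $\mu_1w\,d/dw$, the tuple $z$ solves a system of the form (3.1) with $b_{ij}=\lambda_{ij}$ for $i\ne j$. The nonvanishing part of (S2) holds, and the $z_i'$ are not all equal. Lemma 3.1(i) gives $\operatorname{td}(z/\mathbb C)\ge2$.

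By (SC), we may thus fix a generic $A$ near $A^0$ for which the set $\{1\}$ is not algebraic.

Suppose that $\sum_jn_j\mu_j=0$ with rational $n_j$. Apply a transposition from Lemma 4.2 and subtract. This gives $(n_a-n_b)(\mu_a-\mu_b)=0$, so all $n_j$ are equal. The trace is nonzero, so they all vanish.

Finally, suppose that some set of size $k$ is algebraic, with $0<k<N$. Apply the automorphisms of Lemma 4.2 to the coefficients of $\Psi$. By uniqueness in (4.1), they permute and rescale the variables $w_j$. Hence every set of size $k$ is algebraic.

Use linear coordinates $\xi$ in which $\Psi$ is tangent to the identity. For $|S|=k$, the image of $\Psi_S$ is a graph $\xi_b=G_{S,b}(\xi_S)$, $b\notin S$, where the $G_{S,b}$ are algebraic power series of order at least two. For each $b\ne1$, choose such a set $S_b$ containing $1$ but not $b$. The image of $\Psi_{\{1\}}$ satisfies

$$\xi_b=G_{S_b,b}(\xi_{S_b}),\qquad b=2,\dots,N.$$

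At the origin, the Jacobian of this system in $\xi_2,\dots,\xi_N$ is the identity. Implicit functions defined by algebraic analytic functions are algebraic ([16, Section 2.9], applied to real and imaginary parts). So $\{1\}$ is algebraic, a contradiction. ∎

### 4.3 Proof of Theorem 4.1

Take $A$ from Lemma 4.3. Then $f_A$ is the vector field (2.1) for the complex data

$$Q=C=0,\quad D_1=D_2=0,\quad B_1=(e_1,0,\dots,0),\quad B_2=0,\quad R_1=I,\quad R_2=-I.\tag{4.3}$$

These data belong to the complexification of both families. Near them, the zero, its eigenvalues and the coefficients of $\Psi$ depend holomorphically on the data. Each nontrivial rational relation among the eigenvalues defines a proper analytic subset. Together with (SC), this shows that the zero is good for almost all nearby data. Choosing $M$ near the zero, Lemma 4.1 gives generic complex data for which $\Pi$ is minimal.

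Any two generic choices of data are related by an automorphism of $\mathbb C$ fixing $k_0$. Acting on Taylor coefficients, it gives an isomorphism between the corresponding differential fields $\mathbb C(\Pi)$. Hence $\Pi$ is minimal for all generic data.

A minimal solution that has transcendence degree $N$ over a field keeps this degree after a step of order $N-1$. Since $N\ge2$, Lemma 2.2 gives the same conclusion for a linear step. As $\Sigma=\Pi-P$, it remains to show that $\Pi$ is not algebraic over $\mathbb C(t,P)$.

We show that $t$, the $N$ entries of $P$ and the entry $(\Pi_1)_{11}$ are algebraically independent. Their Taylor coefficients are rational in the data, so by (SC) one choice of complex data suffices.

Use (4.3), but with $B_2=(e_1,0,\dots,0)$. Then $P'=f_A(P)$, while the quadratic terms of (2.1) cancel and $\Pi'=\mathcal L_A\Pi$. By Lemma 4.1, we may choose $M$ so that $P$ is minimal and $M(1)_{11}\ne0$. The field $\mathbb C(t,\Pi)$ arises from a step of order one and a linear step. Hence the entries of $P$ are algebraically independent over it. Finally, $(\Pi_1)_{11}$ is nonzero and decays exponentially as $t\to\infty$, so it is transcendental over $\mathbb C(t)$. ∎

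## 5 Examples

The first example is a game to which the obstruction of sign applies.

**Example 5.1.** Let the chain follow the cycle $1\to2\to3\to1$ at unit rates. With $u_1=(u_{11},u_{12})$ and $(r_1,r_2,r_3)=(1,1,2)$, consider

$$dX=(-X+u_{11}+u_2)\,ds+u_{12}\,dW,$$

$$J=\mathbb E\Big\{\int_0^T\big[r_\alpha|u_1|^2-(3-r_\alpha)u_2^2\big]ds+X(T)^2\Big\}.$$

Assumption (H3) is immediate. If $x=0$ and $u_1=0$, the Cauchy–Schwarz inequality gives $X(T)^2\le\frac12\int_0^Tu_2^2\,ds$. So (H4) holds for every $T$. Assumption (H5) of [1] holds too, since the coefficient $\widetilde T_{11}$ there equals $1/(r_i+P_i)>0$.

Here $\gamma=(\frac12,\frac12,-\frac12)$. With indices taken modulo three,

$$\Pi_i'=-\gamma_i\Pi_i^2-3\Pi_i+\Pi_{i+1},\qquad\Pi_i(0)=1.$$

Exactly one edge enters each nonempty proper set of regimes, so (S2) holds. The numbers $\gamma_i\Pi_i'(0)$ are $-\frac54,-\frac54,\frac34$. The products $\gamma_i\gamma_j$ take both signs on edges.

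By Theorem 3.1, no reduction considered there produces any $\Pi_i$, even with time reversal. The follower's system is a control step, so none produces any $\Sigma_i$ either.

In contrast, $\Sigma_i>0$ for small $t>0$, and the functions $1/\Sigma_i$ satisfy the differential equations (60) of [1], which come from the problem with controlled jumps. Within the class of Remark 2.1, controlled jumps therefore cannot be replaced by additional regimes or additional control problems.

The second example shows that (S2) cannot be omitted.

**Example 5.2.** Take four regimes with $\lambda_{ij}=1$ for $i\ne j$. Let

$$dX=(2X+u_1+u_2)\,ds,\qquad Q=0,\qquad M=(1,-1,2,-2).$$

Let $(R_1,R_2)=(\frac12,-1)$ in the odd regimes and $(R_1,R_2)=(1,-\frac12)$ in the even ones. Assumptions (H3)–(H4) hold for small $T$, and $\gamma=(1,-1,1,-1)$. The CDREs read $\Pi_i'=-\gamma_i\Pi_i^2+\sum_j\Pi_j$, with solution

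$$\Pi_1=-\Pi_2=\frac1{1+t},\qquad\Pi_3=-\Pi_4=\frac2{1+2t}.$$

The value is rational, although the $\gamma_i$ have both signs and the functions $\gamma_i\Pi_i'$ are not all identical. Condition (S2) fails because $b_3(\{1,2\})=0$.
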